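\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\mN}{\mathcal N}
\newcommand{\tree}{\mathcal T}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Den}{\operatorname{Den}}
\newcommand{\hK}{\widehat K}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\lpost}{\lambda_{\mathrm{post}}}
\newcommand{\lpre}{\lambda_{\mathrm{prior}}}

\title{Recovering Training Labels from a Deep Linear Network\\ with One Layer Erased}
\author{Claude}
\date{Autonomous unpublished manuscript}

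\begin{document}
\maketitle

\begin{abstract}
A network that interpolates its training data determines the training labels. We ask how much of the labels can still be recovered after one layer is erased, and we answer for deep linear networks drawn from the zero noise Bayesian posterior of Hanin and Zlokapa. The best achievable squared correlation with the whitened labels is asymptotically the survival probability of an explicit branching process. This holds for arbitrary layer widths and every joint scaling in which the dataset is large and depth is small compared to width. The problem depends on the data through one number $\nu$, the squared norm of the minimal interpolant divided by its prior expectation. At infinite effective depth, the squared correlation obtainable without the readout solves the giant component equation $1-q=\nu^{-q}$. Recovery is thus possible exactly when $\nu>e$, and no architecture in this regime does better. For $\nu<e$ and a random label direction, the hidden weights are jointly contiguous to the prior, and we compute their limiting total variation distance from it. The same networks nevertheless produce the evidence-maximizing predictive posterior.
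\end{abstract}

\section{Introduction}

\subsection{Background}

A basic goal of deep learning theory is to describe what training writes into the hidden layers of a network. Do the learned features encode the labels? From which layer onward? Could one tell, by looking at the hidden weights, that the network has been trained at all?

We study these questions for deep linear networks
\[
f(x)=W^{(L+1)}\cdots W^{(1)}x
\]
with input dimension $N_0$, hidden widths $N_1,\ldots,N_L$ and one output. The weights are drawn from a Gaussian prior conditioned to fit $P$ training examples. Hanin and Zlokapa \cite{HZ23} computed the evidence and predictive posterior of this model. At width $N$, they showed that predictions approach those of the evidence-maximizing prior as the effective depth $\lpost=LP/N$ grows, and they called this optimal feature learning. They left open the posterior over the weights.

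We propose a direct test of what has been learned. An observer who has the training inputs and all the weights obtains the labels by a forward pass. \emph{Erase one layer. How well can the labels be recovered from the others?} If the erased layer is the readout, this asks whether the features reveal the task for which they were learned. The answer has a sharp phase transition, located where the limiting evidence and predictive posterior are both analytic.

\subsection{Relation to Prior Work}

The calculations of \cite{HZ23} have been extended to several outputs \cite{BGIPR25} and, perturbatively in $\lpost$, to shaped non-linear networks \cite{HZ24,HJ26}. The work on hidden representations closest to ours is that of Li and Sompolinsky \cite{LS21}, who found a rank one label term in the posterior \emph{mean} of each layer's kernel. Mean or most probable kernels are also computed in \cite{Ait20,ZCRP21,GFWS26}. These quantities do not decide what one posterior sample reveals. Indeed, we will meet networks whose mean kernel has a diverging spike along the labels, although no decoder can find this direction from a sample.

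With one hidden layer, our problem is essentially the spiked covariance model. Our formulas then reduce to the Baik--Ben Arous--P\'ech\'e threshold \cite{BBP05}, the corresponding eigenvector overlaps \cite{Pau07,BGN12}, and the likelihood ratio limit of Onatski, Moreira and Hallin \cite{OMH13}. With more layers, the posterior plants a chain of dependent spikes, one in each factor of a matrix product. At large depth each spike is far below the threshold of its own layer, so the transition is a collective effect. To our knowledge the recovery and detection limits below are new for every $L\geq2$. Spectral transitions under gradient training are studied in \cite{PBDLA26}.

The spectrum of a product of Gaussian matrices under the \emph{prior} is well studied. See \cite{Mul02,LDNR26} for its limiting shape, \cite{GS22} for global fluctuations, and \cite{LWW23,GOE26} for the edge. We need estimates for real rectangular factors that are uniform in the architecture, and we prove them directly. We borrow two ideas. Reducing a spherical likelihood ratio to a linear eigenvalue statistic comes from \cite{OMH13,BL16}. Controlling a top eigenvalue by a rank one tilt is in the spirit of \cite{GH20}.

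\subsection{Overview of Results}

Theorem \ref{thm:exact} gives the exact posterior over weights and shows that, at any finite size, the best decoder is the top principal component of the layer below the erased one. Theorem \ref{thm:rec} computes its performance.

\begin{quote}
\textbf{Takeaway:} The recoverable fraction of the labels is the survival probability of a branching process in which the dataset and each layer below the erased one contribute at most one child.
\end{quote}

The data enter through the ratio $\nu$ between the squared norm of the minimal interpolant and its prior expectation. Corollaries \ref{cor:finite} and \ref{cor:deep} optimize over architectures.

\begin{quote}
\textbf{Takeaway:} With $L$ wide hidden layers, recovery requires $\nu>(1+1/L)^{L+1}$. At infinite effective depth the threshold is $e$, and the labels first become visible a fraction $1/\log\nu$ of the way through the network.
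\end{quote}

Theorem \ref{thm:det} shows that below the threshold even the fact of training is hard to detect.

\begin{quote}
\textbf{Takeaway:} A network can extrapolate optimally while an observer who does not know the labels cannot reliably distinguish its hidden weights from a draw from the prior.
\end{quote}

For example, at infinite effective depth with $\nu=2$, inference doubles the predictive variance orthogonal to the training inputs. Yet the best test of trained against untrained, using all hidden weights, is correct only about $60\%$ of the time.

Definitions are in \S\ref{sec:prelim} and statements are in \S\ref{sec:main}. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup}

Let $X\in\R^{N_0\times P}$ have rank $P$, let $Y\in\R^P$ be non-zero, and let $\theta_*=X(X^TX)^{-1}Y$ be the minimal norm interpolant. Under the prior, the weights $W^{(\ell)}_{ij}\sim\mN(0,\sigma^2/N_{\ell-1})$ are independent. The posterior is the weak limit as $\beta\to\infty$ of the prior reweighted by $\exp(-\frac\beta2\|f(X)-Y\|^2)$. Define the \emph{label direction} and \emph{label strength} by
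\[
u=\frac{(X^TX)^{-1/2}Y}{\|\theta_*\|}\in S^{P-1},\qquad \nu=\frac{N_0\|\theta_*\|^2}{P\sigma^{2(L+1)}}.
\]
For the data-agnostic prior $\sigma^2=1$, this $\nu$ is the parameter of the same name in \cite{HZ23}.

Put $n_0=P$, $n_\ell=N_\ell$ for $1\le\ell\le L$, and
\[
A_1=\sigma^{-1}\sqrt{N_0/P}\;W^{(1)}X(X^TX)^{-1/2},\qquad A_\ell=\sigma^{-1}W^{(\ell)}\quad(\ell\geq2).
\]
Under the prior $A_\ell$ has independent $\mN(0,1/n_{\ell-1})$ entries, and interpolation means
\begin{equation}\label{eq:interp}
A_{L+1}\cdots A_1=\sqrt\nu\,u^T.
\end{equation}
The restriction of $W^{(1)}$ to $\mathrm{col}(X)^\perp$ keeps its prior law and stays independent of the $A_\ell$, so it carries no information. The kernel of layer $m$ on the whitened training inputs is the $P\times P$ matrix
\[
K_m=n_m^{-1}(A_m\cdots A_1)^T(A_m\cdots A_1),\qquad K_0=I/P.
\]
For $m\ge1$, write $\kappa_1(K_m)\ge\kappa_2(K_m)\ge\cdots$ for its eigenvalues and $v_m$ for its top unit eigenvector, which is almost surely unique up to sign.

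The effective depths of \cite{HZ23} are $\lpre=\sum_{\ell=1}^L1/N_\ell$ and $\lpost=P\lpre$. Our small parameter is
\[
\lambda=\sum_{\ell=0}^L\frac1{n_\ell}=\frac1P+\lpre.
\]
The condition $\lambda\to0$ places no restriction on $\lpost$ or on the ratios $P/N_\ell$.

\subsection{Recovery and Detection}

Fix $1\le m\le L$ and erase $W^{(m+1)}$ from a posterior sample. A \emph{decoder} is a unit vector $\widehat u$ computed from $X,\sigma,\nu$ and all remaining layers. The sign of $u$ can be absorbed in the erased layer, so we measure success by
\[
\Rec_m=\sup_{\widehat u}\ \inf_{u\in S^{P-1}}\E_{\mathrm{post}}\langle\widehat u,u\rangle^2.
\]
For detection, draw $u$ uniformly from the sphere and then draw the weights from the posterior. Let $\Lambda_m$ be the density of the resulting law of $(W^{(1)},\ldots,W^{(m)})$ with respect to the prior, and let $\mathrm{TV}_m=\frac12\E_{\mathrm{prior}}|\Lambda_m-1|$. Two sequences of laws are \emph{mutually contiguous} if they have the same sequences of events of vanishing probability.

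\subsection{The Branching Process}

Let
\[
\phi_m(s)=\prod_{\ell=0}^m\Big(1+\frac s{n_\ell}\Big),\qquad\phi=\phi_L,
\]
and let $t$ be the unique solution of $\phi(t)=\nu$ with $t>-\min_{0\le \ell\le L} n_\ell$. Up to scaling, $t$ is the saddle point in the Meijer-G asymptotics of \cite{HZ23}. Set
\[
p_\ell=\frac t{n_\ell+t},\qquad R_m=\sum_{\ell=0}^mp_\ell,\qquad\nu_m=\phi_m(t).
\]
When $\nu>1$, consider the Galton--Watson process whose offspring number is a sum of independent Bernoulli variables with means $p_0,\ldots,p_m$. Let $q_m$ be its survival probability, and put $q_m=0$ when $\nu\le1$. Thus $q_m=0$ if $R_m\le1$. Otherwise $q_m$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:q}
1-q=\prod_{\ell=0}^m(1-p_\ell q).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Non-Asymptotic Results}

\begin{theorem}[Weight Posterior and Optimal Decoder]\label{thm:exact}
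Fix an architecture and a dataset.
\begin{enumerate}[label=(\alph*)]
\item Let $\xi=(\xi_0,\ldots,\xi_L)$ be independent $\chi^2_{n_\ell}/n_\ell$ variables conditioned on $\xi_0\cdots\xi_L=\nu$. Let $u_0=u$ and $u_{L+1}=1$, and let $u_\ell$ be uniform on $S^{n_\ell-1}$ for $1\le\ell\le L$. Let $\widetilde A_\ell$ have the prior law. Take $\xi$, the $u_\ell$ and the $\widetilde A_\ell$ independent. Then the posterior is the joint law of
\begin{equation}\label{eq:rep}
A_\ell=\sqrt{\xi_{\ell-1}}\;u_\ell u_{\ell-1}^T+(I-u_\ell u_\ell^T)\widetilde A_\ell,\qquad1\le\ell\le L+1.
\end{equation}
\item For $1\le m\le L$ we have $\Rec_m=\E_{\mathrm{post}}\langle v_m,u\rangle^2$. The decoder $v_m$ is also optimal on average over uniformly distributed $u$.
\end{enumerate}
\end{theorem}

In particular, the layers above the erased one are of no use to the decoder. See \S\ref{sec:pf-exact} for the proof.

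\subsection{Asymptotic Results}

In the next two theorems, the architecture, the dataset, $\sigma$ and the layer $m\in\{1,\ldots,L\}$ vary along an arbitrary sequence such that
\begin{equation}\label{eq:regime}
\lambda\to0,\qquad|\log\nu|\text{ is bounded}.
\end{equation}

\begin{theorem}[Recovery]\label{thm:rec}
Assume \eqref{eq:regime}. Then $\langle v_m,u\rangle^2-q_m\to0$ in posterior probability. Consequently
\[
\Rec_m=q_m+o(1).
\]
\end{theorem}

\begin{theorem}[Detection]\label{thm:det}
Assume \eqref{eq:regime} and let $u$ be uniformly distributed.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\limsup R_m<1$. Then the posterior and prior laws of $(W^{(1)},\ldots,W^{(m)})$ are mutually contiguous. If moreover
\[
-\tfrac12\log\big(\nu_m(1-R_m)\big)\to V,
\]
then $\log\Lambda_m$ converges in law to $\mN(-V/2,V)$ under the prior, and
\[
\mathrm{TV}_m\to\operatorname{erf}\big(\sqrt{V/8}\big).
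\]
\item Suppose $\liminf R_m>1$. Then $\mathrm{TV}_m\to1$. Under the posterior, $\kappa_1(K_m)=(1+o_\Prob(1))\,\phi_m(t)/t$. Both $\kappa_2(K_m)$ under the posterior and $\kappa_1(K_m)$ under the prior are at most $(1+o_\Prob(1))\min_{s>0}\phi_m(s)/s$.
\end{enumerate}
\end{theorem}

Both theorems are proved in \S\ref{sec:pf-main}. The branching process enters through the following fact (Lemma \ref{lem:moments}). For $\nu>1$ and fixed $j$, the rescaled alignment $(t/\nu)^j\,u^TK_L^ju$ is asymptotically the probability that the total progeny exceeds $j$.

\subsection{The Role of Depth}

\subsubsection{Finite Depth}

Suppose $N_\ell=N$ and $P/N\to\alpha$, with $L$ and $\nu$ fixed. Then $t/N\to z_*$, where $(1+z_*/\alpha)(1+z_*)^L=\nu$ as in \cite{HZ23}. By Theorem \ref{thm:rec}, $\Rec_L$ has a positive limit if and only if
\[
\frac{z_*}{\alpha+z_*}+\frac{Lz_*}{1+z_*}>1.
\]
We can also optimize over all widths. Let $q_\infty(\nu)$ be the largest root in $[0,1]$ of
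\[
1-q=\nu^{-q}.
\]
It is positive exactly when $\nu>e$. It then equals the fraction of vertices in the giant component of an Erd\H os--R\'enyi graph with mean degree $\log\nu$.

\begin{corollary}[Limits for All Architectures]\label{cor:finite}
For any widths, $q_m>0$ implies $\nu>(1+1/L)^{L+1}$. The converse holds when $m=L$ and $N_1=\cdots=N_L=P$. Moreover, under \eqref{eq:regime},
\[
\Rec_m\le q_\infty(\nu)+o(1).
\]
\end{corollary}

\begin{proof}
We may assume $\nu>1$, and $m=L$ since $q_m\le q_L$. The arithmetic-geometric mean inequality gives
\[
\nu^{-1}=\prod_\ell(1-p_\ell)\le\Big(1-\frac{R_L}{L+1}\Big)^{L+1},
\]
with equality when all $n_\ell$ agree. This proves the first two claims. Since $1-pq\ge(1-p)^q$ for $p,q\in(0,1)$, equation \eqref{eq:q} gives $1-q_L\ge\nu^{-q_L}$. Hence $q_L\le q_\infty(\nu)$.
\end{proof}

The best thresholds are $4$ for one hidden layer and $27/8$ for two, and they decrease to $e$.

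\subsubsection{Fixed Effective Depth}

Suppose $N_\ell=N$, $L,P\to\infty$ and $LP/N\to\lpost\in(0,\infty)$, with $\nu$ fixed. Then $t/P\to t_*$, where $(1+t_*)e^{\lpost t_*}=\nu$. The condition $R_L>1$ and equation \eqref{eq:q} become
\[
\lpost\,t_*(1+t_*)>1,\qquad1-q=\Big(1-\frac{t_*q}{1+t_*}\Big)e^{-\lpost t_*q}.
\]
In this regime the predictive variance is $(1+t_*)^{-1}$ times its evidence-maximizing value \cite{HZ23}. That factor is analytic in $\nu$ and $\lpost$ across the threshold.

\subsubsection{Infinite Effective Depth}

\begin{corollary}[The Threshold $e$]\label{cor:deep}
Fix $\nu>0$ and $\gamma\in(0,1]$. Suppose $N_\ell=N$ and
\[
L\to\infty,\qquad L/N\to0,\qquad LP/N\to\infty,\qquad m/L\to\gamma.
\]
Then $\Rec_m\to q_\infty(\nu^\gamma)$. If $\nu^\gamma>e$, then $\mathrm{TV}_m\to1$. If $\nu^\gamma<e$, then Theorem \ref{thm:det}(a) applies with
\[
V=-\tfrac12\log\big(\nu^\gamma(1-\gamma\log\nu)\big).
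\]
\end{corollary}

\begin{proof}
Here $\lambda\to0$ and $\max_\ell(\lambda n_\ell)^{-1}\to0$. Hence $\lambda t\to\log\nu$, $\max_\ell|p_\ell|\to0$, $R_m\to\gamma\log\nu$ and $\nu_m\to\nu^\gamma$. For $\nu>1$ the offspring law converges to the Poisson law with mean $\gamma\log\nu$. Now apply Theorems \ref{thm:rec} and \ref{thm:det}.
\end{proof}

Infinite effective depth therefore attains the bound in Corollary \ref{cor:finite}. These networks also extrapolate optimally for \emph{every} $\nu$. Indeed, for $x\perp\mathrm{col}(X)$, Theorem \ref{thm:exact} shows that given $\xi$,
\[
f(x)\sim\mN\Big(0,\frac{\|\theta_*\|^2\|x\|^2}{P\,\xi_0}\Big).
\]
Here $\xi_0\to1$ by Lemma \ref{lem:xi}, which gives the evidence-maximizing variance of \cite{HZ23}. In addition, \eqref{eq:align} below shows that $\E_{\mathrm{post}}[u^TK_Lu]$ exceeds its prior value $1/P$ by a factor of order $\lpost\to\infty$. So for $\nu\le e$ the labels are unrecoverable despite optimal predictions and a diverging mean alignment.

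\subsubsection{Depth Proportional to Width}

The hypothesis $\lambda\to0$ is needed for a threshold to exist.

\begin{proposition}[No Threshold at Positive $\lpre$]\label{prop:lower}
For every $C_0$ there are $c>0$ and $n_*$ such that $\Rec_L\ge c\lambda$ whenever $\lambda\le C_0$, $|\log\nu|\le C_0$ and $n_0,\ldots,n_L\ge n_*$.
\end{proposition}

Thus, when $L/N$ tends to a positive constant, a positive fraction of the labels is recoverable at every $\nu$. The proof is in \S\ref{sec:pf-lower}.

\section{Discussion}

In deep linear networks, adapting predictions to the data and making the labels recoverable from the features are different effects. At infinite effective depth the first occurs for every $\nu$, and the second only for $\nu>e$. The appearance of the giant component recalls the emergence of long cycles in products of random transpositions \cite{Sch05}. The expansion \eqref{eq:wick}, a walk on matchings with one step per layer, suggests a direct link, but our proofs do not use one.

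Our results have three limitations. First, they concern linear networks with one output and no observation noise in the likelihood. Second, the impossibility statements assume that the observer has no side information about $u$, although the behavior of $v_m$ is established for every dataset. Third, we have not determined the limit of $\Rec_m$ at positive $\lpre$, or that of $\mathrm{TV}_m$ when $R_m\to1$.

\appendix

\section{Background}\label{sec:back}

Besides Cauchy interlacing and the Gaussian Poincar\'e inequality, we use the following facts.

\begin{enumerate}[label=(F\arabic*)]
\item Convolutions of log-concave densities are log-concave. A log-concave density $g$ on $\R$ with mean $\mu$ and standard deviation $\varsigma$ satisfies $\sup g\le1/\varsigma$ and $g(\mu)\ge1/(8\varsigma)$ \cite[Lemma 5.5]{LV07}.

\item Let $c_i\ge0$ with $\sum c_i^2=1$, and let $w_i$ be independent standard Gaussians. If $\delta=\max c_i^2\to0$, then the density of $\sum c_i(w_i^2-1)$ converges uniformly to that of $\mN(0,2)$. Indeed, the characteristic functions converge pointwise. For $\delta\le1/4$ their moduli are
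\[
\prod_i(1+4\omega^2c_i^2)^{-1/4}\le(1+4\omega^2\delta)^{-1/(4\delta)}\le(1+\omega^2)^{-1},
\]
so dominated convergence applies to the Fourier inversion formula.

\item A Galton--Watson tree $\tree$ with offspring generating function $G$ satisfies $\Prob(|\tree|=j)=j^{-1}[s^{j-1}]G(s)^j$ \cite{Dwa69}. If $G'(1)=1$, then $\E|\tree|=\infty$. If $G(0)>0$, then the tree survives with positive probability exactly when $G'(1)>1$, and the survival probability is continuous at $G$ for uniform convergence on $[0,1]$.

\item For symmetric matrices $B,B'$ and Lipschitz $h$, we have $|\tr h(B)-\tr h(B')|\le\operatorname{Lip}(h)\|B-B'\|_1$, where $\|\cdot\|_1$ is the trace norm. This follows from Lidskii's theorem.
\end{enumerate}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:pf-exact}

Under the prior, define
\[
b_{L+1}=1,\qquad b_{\ell-1}=A_\ell^Tb_\ell,\qquad u_\ell=\frac{b_\ell}{\|b_\ell\|},\qquad \xi_\ell=\frac{\|b_\ell\|^2}{\|b_{\ell+1}\|^2}.
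\]
Reveal the layers from the top. Given the layers above $A_\ell$, the vector $A_\ell^Tu_\ell=\sqrt{\xi_{\ell-1}}\,u_{\ell-1}$ has law $\mN(0,I/n_{\ell-1})$ and is independent of $(I-u_\ell u_\ell^T)A_\ell$. So the prior has the form \eqref{eq:rep}, with $u_0$ uniform and the $\xi_\ell$ unconditioned.

The likelihood depends only on $b_0=\sqrt{\xi_0\cdots\xi_L}\,u_0$, whose prior has full support. As $\beta\to\infty$, the law of $b_0$ therefore concentrates at $\sqrt\nu\,u$, by \eqref{eq:interp}. The law of $\xi$ given its product is weakly continuous in the value of the product, because each $\log\xi_\ell$ has a bounded, continuous, positive density. This proves (a).

For (b), let $u$ be uniform. By (a), the joint law of $u$ and the weights is the prior conditioned on $\|b_0\|^2=\nu$, with $u=u_0$. Under the prior, given all layers except $A_{m+1}$, we have $b_0\sim\mN(0,\|b_{m+1}\|^2K_m)$. Let $w_i$ be the coordinates of $u$ in an eigenbasis of the range of $K_m$. Given the observed layers, $w$ has density on the unit sphere proportional to
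\[
\exp\Big(-\sum_ic_iw_i^2\Big),\qquad c_i=\frac{\nu}{2\|b_{m+1}\|^2\kappa_i(K_m)}.
\]
By sign symmetry, the conditional expectation of $ww^T$ is diagonal. Exchanging $w_1$ and $w_i$ divides the density by $\exp((c_i-c_1)(w_1^2-w_i^2))$, and $c_i\ge c_1$. So the conditional expectation of $w_1^2-w_i^2$ is non-negative. Hence $v_m$ maximizes the conditional expectation of $\langle\widehat u,u\rangle^2$.

By rotation invariance, the posterior law of $\langle v_m,u\rangle^2$ is the same for every fixed $u$. Thus $v_m$ is also optimal in the worst case. \qed

\section{Tilting and Coupling}\label{sec:tilt}

From now on $u$ is uniform, which loses nothing by the last observation. Write
\[
M=A_L\cdots A_1,\qquad K=K_L,\qquad\kappa_i=\kappa_i(K),\qquad\hK=K/\lambda,\qquad\hk_i=\kappa_i/\lambda,\qquad b=b_0.
\]
Under the prior, $b\sim\mN(0,K)$ given the hidden layers.

We assume $\lambda,|\log\nu|\le C_0$ and that $n_0,\ldots,n_L$ are large enough in terms of $C_0$. Constants $C,c$ may depend on $C_0$. Each factor $1+t/n_\ell$ lies between $1$ and $\nu$. Also $1+\lambda t\le\phi(t)\le e^{\lambda t}$, so $\lambda t$ is bounded.

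Let $\Q_s$ be the prior reweighted by $\|b\|^s$ and normalized. It has the form \eqref{eq:rep} with independent $\xi_\ell\sim\chi^2_{n_\ell+s}/n_\ell$. Conditioning any $\Q_s$ on $\|b\|^2=\nu$ gives the posterior.

\begin{lemma}\label{lem:xi}
For $I\subseteq\{0,\ldots,L\}$ let $D_I=\sum_{\ell\in I}[\log\xi_\ell-\log(1+t/n_\ell)]$. Under the posterior, and under $\Q_s$ for $|s-t|\le2$,
\[
\E[\cosh D_I-1]\le C\lambda.
\]
\end{lemma}

\begin{proof}
Under $\Q_s$, the variable $e^{D_I}$ is a product of independent factors $\chi^2_{n_\ell+s}/(n_\ell+t)$. Each factor and its reciprocal have mean $1+O(1/n_\ell)$. This gives the bound for $\Q_s$.

Let $D=D_I+D_{I^c}$. Since $\log(r-1)<\E\log\chi_r^2<\log r$, there is $s\in[t,t+1]$ for which $D$ has mean zero under $\Q_s$. The posterior is this measure conditioned on $D=0$. On that event $\cosh D_I=\cosh D_{I^c}$, so we may assume that $D_{I^c}$ carries at least half of the variance of $D$, and that $I$ is non-empty. Let $g_I,g_{I^c},g$ be the densities of $D_I,D_{I^c},D$ under $\Q_s$. They are log-concave. By (F1), the posterior density of $D_I$ is
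\[
g_I(x)\,g_{I^c}(-x)/g(0)\le8\sqrt2\,g_I(x).\qedhere
\]
\end{proof}

We couple the prior, the posterior and the measures $\Q_s$ by using the same $u_\ell$ and $\widetilde A_\ell$ in \eqref{eq:rep} and changing only $\xi$. Let $\Xi_\ell=\xi_0\cdots\xi_{\ell-1}$, with $\Xi_0=1$.

\begin{lemma}\label{lem:couple}
This coupling has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The compression $K_\perp$ of $K$ to $u^\perp$ does not depend on $\xi$. It has the law of $\phi(-1)$ times a prior kernel with dimensions $n_0-1,\ldots,n_L-1$.
\item There are variables $\eta_j\sim\chi^2_{n_j-1}/n_j$, independent of each other and of $\xi$, such that
\begin{equation}\label{eq:align}
u^TKu=\sum_{\ell=0}^L\frac{\Xi_\ell}{n_\ell}\prod_{j=\ell+1}^L\eta_j.
\end{equation}
\item If $M$ comes from the posterior and $M'$ from $\Q_s$ with $|s-t|\le2$, then $\E\|M-M'\|^2\le Cn_L\lambda^2$.
\end{enumerate}
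\end{lemma}

\begin{proof}
Let $B_\ell=(I-u_\ell u_\ell^T)\widetilde A_\ell$. On $u_{\ell-1}^\perp$ the matrix $A_\ell$ agrees with $B_\ell$, which is a Gaussian map into $u_\ell^\perp$ with entries of variance $1/n_{\ell-1}$. Comparing normalizations gives (a).

The component of $A_\ell\cdots A_1u$ along $u_\ell$ is $\sqrt{\Xi_\ell}$, and its orthogonal component is $B_\ell A_{\ell-1}\cdots A_1u$. Hence
\[
u^TK_\ell u=\Xi_\ell/n_\ell+\eta_\ell\,u^TK_{\ell-1}u,
\]
where $\eta_\ell$ has the stated law given $\xi$, the $u_j$ and $\widetilde A_1,\ldots,\widetilde A_{\ell-1}$. This gives (b).

The same decomposition gives $Mu=\sum_{\ell=0}^L\sqrt{\Xi_\ell}\,y_\ell$, where $y_\ell=B_L\cdots B_{\ell+1}u_\ell$. The vector $y_\ell$ is odd in $\widetilde A_{\ell+1}$, which does not appear in $y_j$ for $j>\ell$. So the $y_\ell$ are orthogonal in $L^2$. They also satisfy $\E\|y_\ell\|^2\le n_L/n_\ell$. Since $M-M'$ vanishes on $u^\perp$,
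\[
\E\|M-M'\|^2\le n_L\sum_{\ell=0}^Ln_\ell^{-1}\,\E\Big(\sqrt{\Xi_\ell}-\sqrt{\Xi'_\ell}\Big)^2.
\]
Each expectation on the right is at most $C\lambda$, by Lemma \ref{lem:xi} and the inequality $(e^{D/2}-1)^2\le2(\cosh D-1)$.
\end{proof}

By part (a) and interlacing, the eigenvalue counting functions of any two coupled kernels $K,K'$ differ by at most one. Therefore, for $h\in C^1$,
\begin{equation}\label{eq:interlace}
\kappa_2\le\kappa_1',\qquad|\tr h(\hK)-\tr h(\hK')|\le\int_0^{\max(\hk_1,\hk_1')}|h'(x)|\,dx.
\end{equation}

\begin{lemma}\label{lem:top}
For all dimensions and all integers $k\ge0$ and $j\ge1$,
\[
\E_{\Q_{2k}}\kappa_1^j\le(2j+1)\prod_{i=k}^{k+j-1}\frac{\phi(2i)}{2i+2},\qquad
\E_{\mathrm{prior}}\kappa_1^j\le(2j+1)\prod_{i=k}^{k+j-1}\frac{\phi(2i+1)}{2i+2}.
\]
\end{lemma}

\begin{proof}
Let $h_k=[z^k]\det(I-zK)^{-1/2}$. Under the prior, $\E[\|b\|^{2k}\mid K]=2^kk!\,h_k$. Since $\|b\|^2=\xi_0\cdots\xi_L$,
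\begin{equation}\label{eq:hk}
\E_{\mathrm{prior}}h_k=\prod_{i=0}^{k-1}\frac{\phi(2i)}{2i+2}.
\end{equation}
The coefficients $c_i$ of $(1-z)^{-1/2}$ satisfy
\[
\frac{c_{i+j}}{c_i}=\prod_{r=i}^{i+j-1}\frac{2r+1}{2r+2}\ge\frac1{2j+1}.
\]
The series $\det(I-zK)^{-1/2}$ is $(1-z\kappa_1)^{-1/2}$ times a series with non-negative coefficients. Hence $\kappa_1^jh_k\le(2j+1)h_{k+j}$. The law of $K$ under $\Q_{2k}$ has density $h_k/\E_{\mathrm{prior}}h_k$, so \eqref{eq:hk} gives the first bound.

For the second, apply the first with dimensions $n_\ell+1$, and use $\|K_\perp\|\le\kappa_1$ and Lemma \ref{lem:couple}(a). Each factor $\phi(2i)$ is replaced by
\[
\prod_\ell\frac{n_\ell+1}{n_\ell}\Big(1+\frac{2i}{n_\ell+1}\Big)=\phi(2i+1).\qedhere
\]
\end{proof}

Suppose $\lambda\to0$ and $k=O(1/\lambda)$. Take $j=\lceil1/\lambda\rceil$ in the first bound and use $\phi(s)\le e^{\lambda s}$ and $j!\ge(j/e)^j$. We find that every fixed moment of $\hk_1$ stays bounded under $\Q_{2k}$, and in particular under the prior. Under the posterior, $\hk_1$ is tight. This follows from $\sqrt{\kappa_1}\le\sqrt{u^TKu}+\sqrt{\|K_\perp\|}$, equation \eqref{eq:align} and Lemma \ref{lem:xi}.

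\section{The Spectrum under the Prior}\label{sec:prior}

Assume \eqref{eq:regime}. It suffices to prove Theorems \ref{thm:rec} and \ref{thm:det} along some subsequence of any given subsequence. The polynomials $\phi(y/\lambda)$ have non-negative coefficients and are bounded by $e^{|y|}$ on $\mathbb C$. We may thus assume
\begin{equation}\label{eq:subseq}
\phi(y/\lambda)\to\Phi(y)=1+y+\cdots\ \text{ locally uniformly},\qquad\lambda t\to y_*,\qquad\nu\to\nu_*=\Phi(y_*).
\end{equation}
Define
\[
R(y)=\frac{y\Phi'(y)}{\Phi(y)},\qquad R_*=R(y_*)=\lim R_L,\qquad\zeta_*=\frac{y_*}{\nu_*},\qquad x_+=\inf_{y>0}\frac{\Phi(y)}y\geq1.
\]
For $y>0$, $R(y)$ is the mean of the non-degenerate law with generating function $\Phi(ys)/\Phi(y)$, so it is strictly increasing. The function $\Phi(y)/y$ decreases where $R<1$ and increases where $R>1$. Hence
\begin{equation}\label{eq:gap}
\zeta_*x_+=1\ \text{ if }R_*=1,\qquad\zeta_*x_+<1\ \text{ otherwise}.
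\end{equation}
For the rest of this section all probabilities refer to the prior.

\subsection{The Edge}

Let $B>x_+$. Choose an interval $[y,y+\delta]\subset(0,\infty)$ on which $\Phi(s)/s<B$. The second bound of Lemma \ref{lem:top}, with $k=\lfloor y/(2\lambda)\rfloor$ and $j=\lceil\delta/(2\lambda)\rceil$, and Markov's inequality give, for small $\lambda$,
\begin{equation}\label{eq:edge}
\Prob(\hk_1>B)\le e^{-c_B/\lambda},\qquad c_B>0.
\end{equation}

\subsection{Traces}

The kernels form a Markov chain. Given the past, $K_\ell=n_\ell^{-1}\sum_{i=1}^{n_\ell}g_ig_i^T$ with independent $g_i\sim\mN(0,K_{\ell-1})$.

\begin{lemma}\label{lem:cumulants}
Let $J=j_1+\cdots+j_r$ with all $j_i\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The joint cumulant of $\tr K^{j_1},\ldots,\tr K^{j_r}$ is a polynomial in $1/n_0,\ldots,1/n_L$. Its homogeneous part of degree $d$ vanishes for $d<J+r-2$ and always lies in $[0,(C_J\lambda)^d]$, where $C_J$ depends only on $J$.
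\item Let $\tau_j$ be the part of degree $j-1$ of $\E\tr K^j$, and let $\tau_{ij}$ be the part of degree $i+j$ of $\operatorname{Cov}(\tr K^i,\tr K^j)$. As formal power series, $T=\sum_{j\ge1}\tau_jz^j$ satisfies
\[
T=z\phi(T),\qquad\Omega:=\sum_{i,j\ge1}\frac{\tau_{ij}}{ij}z^{i+j}=-2\log\big(\phi(T)-T\phi'(T)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For perfect matchings $\pi,\pi'$ of $\{1,\ldots,2J\}$, let $d(\pi,\pi')$ be $J$ minus the number of loops in $\pi\cup\pi'$. For indices $i_1,\ldots,i_{2J}$, write $K[\pi]=\prod_{\{a,a'\}\in\pi}K_{i_ai_{a'}}$. Wick's formula gives
\[
\E\big[K_\ell[\pi]\mid K_{\ell-1}\big]=\sum_{\pi'}n_\ell^{-d(\pi',\pi)}K_{\ell-1}[\pi'].
\]
The product of the traces is the sum of $K[\pi_{L+1}]$ over indices that are constant on the pairs of $\pi_0$, for two fixed matchings $\pi_0,\pi_{L+1}$ whose union has $r$ loops. Since $K_0=I/n_0$,
\begin{equation}\label{eq:wick}
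\E\prod_{i=1}^r\tr K^{j_i}=\sum_{\pi_1,\ldots,\pi_L}\ \prod_{\ell=0}^Ln_\ell^{-d(\pi_\ell,\pi_{\ell+1})}.
\end{equation}
The summand factors over the connected components of $\pi_0\cup\cdots\cup\pi_{L+1}$. So the cumulant is the same sum restricted to connected unions.

A \emph{switch} re-pairs the four points of two pairs. One can pass from $\pi$ to $\pi'$ in $d(\pi,\pi')$ switches. A connected term of degree $d$ thus gives $d$ switches leading from $\pi_0$ to $\pi_{L+1}$ through all the $\pi_\ell$. Follow the number of loops that the current matching forms with $\pi_0$. It starts at $J$, ends at $r$, and changes by at most one per switch. Exactly $J-1$ switches join two components of the union of the matchings visited so far, and each of these merges two loops. So at least $r-1$ further switches are needed, and $d\ge J+r-2$.

Let $C_J$ be the number of matchings. For given step lengths $d_\ell$ with sum $d$, there are at most $C_J^d$ sequences of matchings. Moreover $\sum_{(d_\ell)}\prod_\ell n_\ell^{-d_\ell}\le\lambda^d$. This proves (a).

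(b) Let $F_\omega=\E\det(I-zK)^{-\omega}$, as a formal series. By Cauchy--Binet, the $k$th elementary symmetric function of the eigenvalues of $K$ has mean $\prod_{i<k}\phi(-i)/(i+1)$. Together with \eqref{eq:hk}, this shows that, with $\vartheta=z\,d/dz$,
\begin{equation}\label{eq:ode}
\vartheta F_\omega=\omega z\,\phi(\vartheta/\omega)F_\omega\qquad\text{for }\omega\in\{\tfrac12,-1\}.
\end{equation}
Coefficient by coefficient, these are polynomial identities in the $1/n_\ell$. We may therefore substitute $\epsilon/n_\ell$ for $1/n_\ell$ and $z/\epsilon$ for $z$. Since $-\log\det(I-zK)=\sum_jz^j\tr K^j/j$, part (a) gives
\[
\log F_\omega=\frac\omega\epsilon\sum_j\frac{\tau_jz^j}j+w_\omega+O(\epsilon),\qquad w_\omega=\omega E+\frac{\omega^2}2\Omega,
\]
where the series $E$ does not depend on $\omega$. Put
\[
U=\frac\epsilon\omega\vartheta\log F_\omega=T+\frac\epsilon\omega\vartheta w_\omega+O(\epsilon^2).
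\]
Dividing \eqref{eq:ode} by $F_\omega$ yields
\[
U=z\,\phi\Big(U+\frac\epsilon\omega\vartheta\Big)1=z\Big(\phi(U)+\frac\epsilon{2\omega}\phi''(U)\,\vartheta U\Big)+O(\epsilon^2).
\]
At order zero this is $T=z\phi(T)$. At order one, using $z=T/\phi(T)$, it is
\[
\vartheta w_\omega=\frac{T\phi''(T)\,\vartheta T}{2(\phi(T)-T\phi'(T))}.
\]
So $w_{1/2}=w_{-1}=-\frac12\log(\phi(T)-T\phi'(T))$. Finally, $2w_{1/2}+w_{-1}=\frac34\Omega$.
\end{proof}

It follows that $\lambda\tr\hK^j$ has bounded moments and converges in $L^2$ to a constant $\mu_j$. The series $\Theta(\zeta)=\sum_j\mu_j\zeta^j$ solves $\Theta=\zeta\Phi(\Theta)$. By Lagrange inversion,
\begin{equation}\label{eq:mu}
\mu_j=j^{-1}[y^{j-1}]\Phi(y)^j.
\end{equation}
In particular $\mu_1=\mu_2=1$ and $\limsup\mu_j^{1/j}\le x_+$. By the method of moments, the measures $\sum_i\kappa_i\delta_{\hk_i}$ converge weakly, in probability and in mean, to a probability measure $\rho\neq\delta_0$ on $[0,x_+]$ whose $j$th moment is $\mu_{j+1}$. Set
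\[
\Psi(\zeta)=\int\frac{\rho(dx)}{1-\zeta x},\qquad\zeta<1/x_+.
\]
Then $\Psi'>0$, and $\Theta(\zeta)=\zeta\Psi(\zeta)$ near zero.

\subsection{Fluctuations}

\begin{lemma}\label{lem:var}
For every Lipschitz function $h$ on $[0,\infty)$, we have $\Var\tr h(\hK)\le C\operatorname{Lip}(h)^2$.
\end{lemma}

\begin{proof}
Assume $\operatorname{Lip}(h)=1$ and let $F_\ell(B)=\E[\tr h(\hK)\mid K_\ell=B]$. The transitions of the chain commute with congruences. So, started from $B$ at step $\ell$, its endpoint has the law of $B^{1/2}SB^{1/2}$. Here $S$ is the endpoint when started from $I$, and $\E S=I$. This matrix has the same spectrum as $S^{1/2}BS^{1/2}$. By (F4),
\[
|F_\ell(B)-F_\ell(B')|\le\lambda^{-1}\E\tr\big(S\,|B-B'|\big)=\lambda^{-1}\|B-B'\|_1.
\]
Given $K_{\ell-1}=B$, write $K_\ell=n_\ell^{-1}B^{1/2}G^TGB^{1/2}$ with $G$ a standard Gaussian $n_\ell\times P$ matrix. The derivative of $K_\ell$ in $G$, in a direction of unit Frobenius norm, has trace norm at most $2n_\ell^{-1}\|GB^{1/2}\|_F\|B\|^{1/2}$. The Gaussian Poincar\'e inequality gives
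\[
\Var\big(F_\ell(K_\ell)\mid K_{\ell-1}\big)\le\frac4{\lambda^2n_\ell}\,\|K_{\ell-1}\|\tr K_{\ell-1}.
\]
The chain is a martingale, so by Jensen and Cauchy--Schwarz,
\[
\E\big[\|K_{\ell-1}\|\tr K_{\ell-1}\big]\le\big(\E\kappa_1^2\big)^{1/2}\big(\E(\tr K)^2\big)^{1/2}\le C\lambda.
\]
Summing the variances of the increments of the martingale $F_\ell(K_\ell)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:clt}
Suppose $R_*<1$, and put $V=-\frac12\log(\nu_*(1-R_*))$. Then $\Psi(\zeta_*)=\nu_*$. If $h\in C^1[0,\infty)$ is Lipschitz and equals $-\log(1-\zeta_*x)$ on $[0,B]$ for some $B>x_+$, then $\tr h(\hK)-\E\tr h(\hK)$ converges in law to $\mN(0,4V)$.
\end{lemma}

\begin{proof}
Let $r\in C^1[0,\infty)$ have polynomial growth. Replacing $r(x)$ by $r(\min(x,B))$ changes $\tr r(\hK)$ by at most $C_r\mathbf 1_{\{\hk_1>B\}}\tr\hK^d$ for some $d\geq1$. This tends to zero in $L^2$, by \eqref{eq:edge} and the moment bounds on $\lambda\tr\hK^d$. So Lemma \ref{lem:var} gives
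\begin{equation}\label{eq:varB}
\limsup\Var\tr r(\hK)\le C\sup_{[0,B]}|r'|^2.
\end{equation}
By Lemma \ref{lem:cumulants}(a), the variables $\tr\hK^j$ have bounded covariances, and their higher joint cumulants tend to zero. Pass to a subsequence along which all covariances converge. For polynomials $r$, the centered trace then converges to a Gaussian, whose variance we call $\Sigma(r)$. By \eqref{eq:varB} and polynomial approximation, $\Sigma$ extends to a bounded quadratic form on $C^1[0,B]$, and the centered trace of $h$ converges to $\mN(0,\Sigma(h))$.

We claim that, with $\zeta=y/\Phi(y)$,
\[
\Psi(\zeta)=\Phi(y),\qquad\Sigma\big(-\log(1-\zeta x)\big)=-2\log\big(\Phi(y)-y\Phi'(y)\big)
\]
for all $y$ between $0$ and $y_*$. Near $y=0$ this is the limit of Lemma \ref{lem:cumulants}(b), because there $\Theta(\zeta)=y$. On the whole segment we have $\Phi>0$, $R<1$ and $\zeta\le\max(\zeta_*,0)<1/B$. (If $y_*<0$, use that $\phi\ge\nu$ and $\phi'\ge0$ on $[t,0]$.) So both sides of each identity are real-analytic along the segment, and the claim follows. Now take $y=y_*$.
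\end{proof}

\section{Proofs of Theorems \ref{thm:rec} and \ref{thm:det}}\label{sec:pf-main}

We first take $m=L$ and work along a subsequence satisfying \eqref{eq:subseq}. By \eqref{eq:interlace} and tightness of $\hk_1$, the convergence $\lambda\tr\hK^j\to\mu_j$ holds in probability also under the posterior, and under $\Q_{2k}$ for $k=O(1/\lambda)$.

When $y_*>0$ we set $k=\lfloor t/2\rfloor$. By Lemma \ref{lem:couple}(c), the posterior kernel $K$ and the $\Q_{2k}$ kernel $K'$ then satisfy
\begin{equation}\label{eq:close}
\|\hK-\hK'\|\to0\quad\text{in probability}.
\end{equation}

\subsection{Below the Threshold}

Suppose $R_*<1$.

\emph{Step 1: a bound on the top eigenvalue.} We claim that there is $\delta\in(0,1)$, depending only on $\Phi$ and $y_*$, such that $\zeta_*x_+<1-\delta$ and, for every sequence $\zeta\to\zeta_*$,
\begin{equation}\label{eq:good}
\zeta\hk_1\le1-\delta
\end{equation}
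with probability tending to one under both the prior and the posterior.

If $y_*\le0$, this follows from tightness. If $y_*>0$, choose $a>0$ with $R(y_*+a)<1$, and take $j=\lceil a/(2\lambda)\rceil$ in the first bound of Lemma \ref{lem:top}. As $\Phi(y)/y$ is strictly decreasing on $[y_*,y_*+a]$,
\[
\limsup\big(\E_{\Q_{2k}}\hk_1^{\,j}\big)^{1/j}\le\exp\Big(\frac1a\int_{y_*}^{y_*+a}\log\frac{\Phi(y)}y\,dy\Big)<\frac1{\zeta_*}.
\]
Markov's inequality and \eqref{eq:close} give the claim for the posterior. For the prior, use \eqref{eq:gap} and \eqref{eq:edge}.

\emph{Step 2: a local limit theorem.} Fix a smooth function $g$ on $\R$ that equals $-\log(1-w)$ for $w\le1-\delta$ and is constant for $w\ge1$. Both $g'(w)$ and $(wg'(w))'$ are bounded. For $\zeta$ near $\zeta_*$, the continuous functions
\[
\zeta\mapsto\lambda\,\E_{\mathrm{prior}}\tr\big[\hK g'(\zeta\hK)\big]
\]
converge pointwise to $\Psi$. Since $\Psi'>0$ and $\Psi(\zeta_*)=\nu_*$, we can choose a deterministic sequence $\zeta\to\zeta_*$ at which they equal $\nu$ exactly.

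Put $z=\zeta/\lambda$ and, on the event \eqref{eq:good}, $K_z=K(I-zK)^{-1}=Kg'(\zeta\hK)$. Then
\begin{equation}\label{eq:Kz}
\tr K_z=\nu+O_\Prob(\lambda),\qquad\tr K_z^2=\lambda\big(\Psi'(\zeta_*)+o_\Prob(1)\big),\qquad\|K_z\|=O_\Prob(\lambda).
\end{equation}
Under the prior, the first estimate is Lemma \ref{lem:var}, and the second is convergence to $\rho$. Both transfer to the posterior by \eqref{eq:interlace}. The third is tightness of $\hk_1$.

Let $\Den_B$ be the density of the squared norm of a $\mN(0,B)$ vector. By \eqref{eq:Kz} and (F2), under both laws,
\begin{equation}\label{eq:local}
\Den_{K_z}(\nu)=\frac{1+o_\Prob(1)}{\sqrt{4\pi\lambda\Psi'(\zeta_*)}}.
\end{equation}

\emph{Step 3: the likelihood ratio.} The posterior is the prior conditioned on $\|b\|^2=\nu$. Bayes' rule and exponential tilting of the Gaussian vector $b$ give
\[
\Lambda_L=\frac{\Den_K(\nu)}{\E_{\mathrm{prior}}\Den_K(\nu)},\qquad\Den_K(\nu)=e^{-z\nu/2}\det(I-zK)^{-1/2}\Den_{K_z}(\nu).
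\]
Let $H_\zeta=\tr g(\zeta\hK)-\E_{\mathrm{prior}}\tr g(\zeta\hK)$. By \eqref{eq:local}, there is a deterministic sequence $c_\lambda$ such that, under both laws,
\[
\log\Lambda_L=c_\lambda+\tfrac12H_\zeta+o_\Prob(1).
\]
Under the prior, $H_\zeta-H_{\zeta_*}\to0$ in $L^2$ by Lemma \ref{lem:var}. So $H_\zeta/2$ converges in law to $\mN(0,V)$ by Lemma \ref{lem:clt}. Under the posterior, $H_\zeta$ is tight by \eqref{eq:interlace}.

Any likelihood ratio satisfies $\Prob_{\mathrm{prior}}(\Lambda_L>1/\epsilon)\le\epsilon$ and $\Prob_{\mathrm{post}}(\Lambda_L<\epsilon)\le\epsilon$. The first inequality bounds $c_\lambda$ from above and the second from below. Hence $\log\Lambda_L$ is tight under both laws, which gives mutual contiguity.

Moreover, $\Lambda_L$ is uniformly integrable under the prior, since $\E_{\mathrm{prior}}[\Lambda_L;\Lambda_L>x]=\Prob_{\mathrm{post}}(\Lambda_L>x)$. Its mean is one, so every limit point $c$ of $c_\lambda$ satisfies $e^{c+V/2}=1$. Thus, under the prior,
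\begin{equation}\label{eq:LR}
\log\Lambda_L=\tfrac12H_{\zeta_*}-\tfrac12V+o_\Prob(1).
\end{equation}
By uniform integrability, $\mathrm{TV}_L\to\frac12\E|e^{\mN(-V/2,V)}-1|=\operatorname{erf}(\sqrt{V/8})$. This proves Theorem \ref{thm:det}(a) for $m=L$.

\emph{Step 4: the overlap.} Under the posterior, given $K$, the vector $b=\sqrt\nu\,u$ has law $\mN(0,K_z)$ conditioned on $\|b\|^2=\nu$. Let $K_z^-$ be $K_z$ with its top eigenvalue set to zero. The coordinate of a $\mN(0,K_z)$ vector along $v_L$ is independent of the others, so
\[
\E_{\mathrm{post}}\big[\langle v_L,b\rangle^2\mid K\big]\le\|K_z\|\,\frac{\sup\Den_{K_z^-}}{\Den_{K_z}(\nu)}.
\]
By \eqref{eq:Kz} and (F2), the ratio tends to one in probability. Hence $\langle v_L,u\rangle^2=O_\Prob(\lambda)$. Since $q_L=0$ eventually, this proves Theorem \ref{thm:rec} for $m=L$ and $R_*<1$.

\subsection{At and Above the Threshold}

For $y_*>0$, let $\tree$ be the Galton--Watson tree with offspring generating function $\Phi(y_*s)/\nu_*$. This function is the limit of $\phi(ts)/\nu=\prod_\ell(1-p_\ell+p_\ell s)$. By (F3) and \eqref{eq:mu},
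\begin{equation}\label{eq:progeny}
q_L\to q_*:=\Prob(|\tree|=\infty),\qquad\Prob(|\tree|=j)=\mu_j\zeta_*^{j-1}/\nu_*.
\end{equation}

\begin{lemma}\label{lem:moments}
If $y_*>0$, then for each $j\ge0$, in posterior probability,
\[
\zeta_*^j\,u^T\hK^ju\to\Prob(|\tree|>j).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:close} it suffices to work under $\Q_{2k}$. Given $K$, we can write $b=K^{1/2}w$, where $w$ has density $\varrho(w)\propto(w^TKw)^ke^{-\|w\|^2/2}$. Let
\[
a_j=u^TK^ju=\frac{w^TK^{j+1}w}{w^TKw},\qquad Z(w)=K^{j+1}w.
\]
Direct differentiation gives
\begin{align*}
\Delta:=-\varrho^{-1}\operatorname{div}(\varrho Z)&=\|b\|^2a_j-\tr K^{j+1}-2k\,a_{j+1},\\
Z\cdot\nabla\Delta&=2\|b\|^2a_{2j+1}-4k\,(a_{2j+2}-a_{j+1}^2).
\end{align*}
The last bracket is non-negative by Cauchy--Schwarz. For $k\ge2$ the field $\Delta\varrho Z$ is a polynomial times a Gaussian, so its divergence integrates to zero. Therefore
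\[
\E\Delta^2=\E[Z\cdot\nabla\Delta]\le2\,\E\big[\|b\|^2\kappa_1^{2j+1}\big]=O(\lambda^{2j+1}).
\]
In the last step we used the moment bounds on $\hk_1$ and $\E_{\Q_{2k}}\|b\|^4=\phi(2k)\phi(2k+2)\le C$. Thus $\Delta/\lambda^j\to0$ in probability.

We also have $\|b\|^2\to\nu_*$ by Lemma \ref{lem:xi}, $\lambda\tr\hK^{j+1}\to\mu_{j+1}$, and $2k\lambda\to y_*$. Hence
\[
\nu_*\,u^T\hK^ju-\mu_{j+1}-y_*\,u^T\hK^{j+1}u\to0.
\]
Multiplying by $\zeta_*^j/\nu_*$ and using \eqref{eq:progeny} gives
\[
\zeta_*^{j+1}u^T\hK^{j+1}u=\zeta_*^j\,u^T\hK^ju-\Prob(|\tree|=j+1)+o_\Prob(1).
\]
The lemma follows by induction from $j=0$.
\end{proof}

The pair $(\langle v_L,u\rangle^2,\zeta_*\hk_1)$ is tight under the posterior. Let $(\mathsf q,\mathsf k)$ be any of its limit points in law.

Suppose $R_*>1$. By \eqref{eq:interlace} and \eqref{eq:edge}, $\hk_2\le x_++o_\Prob(1)$. Expanding $u^T\hK^ju$ in eigenvectors and applying Lemma \ref{lem:moments} gives, almost surely and for every $j$,
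\[
\big|\mathsf q\,\mathsf k^j-\Prob(|\tree|>j)\big|\le(\zeta_*x_+)^j.
\]
By \eqref{eq:gap}, $\mathsf q\,\mathsf k^j\to q_*>0$ as $j\to\infty$. This forces $\mathsf k=1$ and $\mathsf q=q_*$. Under the prior, on the other hand, $\zeta_*\hk_1\le\zeta_*x_++o_\Prob(1)$. So the top eigenvalue separates the two laws, and $\mathrm{TV}_L\to1$. Finally, the minimizer of $\phi(s)/s$ lies in $(0,t)$, so $\lambda^{-1}\min_{s>0}\phi(s)/s\to x_+$. This proves Theorem \ref{thm:rec} and Theorem \ref{thm:det}(b) for $m=L$ and $R_*>1$.

Suppose $R_*=1$. Since $\hk_1\ge\tr\hK^{j+1}/\tr\hK^j$, we have $\mathsf k\ge\sup_j\zeta_*\mu_{j+1}/\mu_j$. If this supremum were less than one, then $\Prob(|\tree|=j)$ would decay geometrically by \eqref{eq:progeny}. That is impossible, because a critical tree is almost surely finite and has infinite mean size. Thus $\mathsf k\ge1$. Lemma \ref{lem:moments} now gives $\mathsf q\le\mathsf q\,\mathsf k^j\le\Prob(|\tree|>j)$ for every $j$, so $\mathsf q=0=q_*$. This completes the case $m=L$.

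\subsection{Intermediate Layers}

Let $m\le L$ and condition on $\xi_{m+1},\ldots,\xi_L$. By Theorem \ref{thm:exact}(a), $(u,A_1,\ldots,A_m)$ then has the posterior law of a network with $m$ hidden layers and label strength $\nu'=\xi_0\cdots\xi_m$. By Lemma \ref{lem:xi}, with probability tending to one,
\begin{equation}\label{eq:window}
|\log(\nu'/\nu_m)|\le\lambda^{1/4}.
\end{equation}
The shorter network has small parameter $\lambda'=\sum_{\ell\le m}1/n_\ell\le\lambda$. At label strength exactly $\nu_m$, its saddle point is $t$, so its branching parameters are $p_0,\ldots,p_m$. Pass to a subsequence along which \eqref{eq:subseq} holds for this network.

For $s>-\min_{\ell\le m}n_\ell$ we have $(\log\phi_m)'(s)\ge\lambda'/\max(1,\phi_m(s))$. So every deterministic sequence $\nu'$ satisfying \eqref{eq:window} has the same limits $\Phi$, $y_*$ and $\nu_*$. The conclusions proved above hold along every such sequence, and hence uniformly over the window \eqref{eq:window}. Averaging over $\nu'$ proves Theorem \ref{thm:rec} and Theorem \ref{thm:det}(b).

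For Theorem \ref{thm:det}(a), let $\Lambda[\nu']$ be the likelihood ratio of the shorter network at label strength $\nu'$. Then $\Lambda_m$ is the average of $\Lambda[\nu']$ over the posterior law of $\nu'$. The leading terms in \eqref{eq:LR} are the same for all sequences satisfying \eqref{eq:window}. Together with uniform integrability, this gives
\[
\E_{\mathrm{prior}}\big|\Lambda[\nu']-\Lambda[\nu_m]\big|\to0
\]
uniformly over the window. Outside the window this expectation is at most $2$. Hence $\E_{\mathrm{prior}}|\Lambda_m-\Lambda[\nu_m]|\to0$, and all the conclusions pass from $\Lambda[\nu_m]$ to $\Lambda_m$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{sec:pf-lower}

By the proof of Theorem \ref{thm:exact}(b), $v_L$ performs at least as well as the rule that picks the $i$th eigenvector of $K$ with probability $\kappa_i/\tr K$. So
\[
\Rec_L\ge\E_{\mathrm{post}}\frac{u^TKu}{u^TKu+\tr K_\perp}.
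\]
By Lemma \ref{lem:couple}(a), $\E\tr K_\perp\le1$. Thus $\tr K_\perp\le4$ with probability at least $3/4$. By \eqref{eq:align} and concavity of the logarithm,
\[
\log\frac{u^TKu}\lambda\ge\sum_{\ell=0}^L\frac1{\lambda n_\ell}\Big(\log\Xi_\ell+\sum_{j>\ell}\log\eta_j\Big).
\]
Each bracket has $L^1$ norm at most $C$. This follows from Lemma \ref{lem:xi} and the fact that the $\log\eta_j$ are independent with mean and variance $O(1/n_j)$. The weights $1/(\lambda n_\ell)$ sum to one, so $u^TKu\ge e^{-4C}\lambda$ with probability at least $3/4$. Both events occur with probability at least $1/2$, and therefore
\[
\Rec_L\ge\frac{e^{-4C}\lambda}{2(C_0+4)}.
\]
This completes the proof. \qed

\begin{thebibliography}{PBDLA26}

\bibitem[Ait20]{Ait20}
L.~Aitchison. Why bigger is not always better: on finite and infinite neural networks. \emph{ICML}, 2020.

\bibitem[BBP05]{BBP05}
J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability}, 33, 2005.

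\bibitem[BGIPR25]{BGIPR25}
F.~Bassetti, M.~Gherardi, A.~Ingrosso, M.~Pastore, and P.~Rotondo. Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[BGN12]{BGN12}
F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{Journal of Multivariate Analysis}, 111, 2012.

\bibitem[BL16]{BL16}
J.~Baik and J.~O. Lee. Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model. \emph{Journal of Statistical Physics}, 165, 2016.

\bibitem[Dwa69]{Dwa69}
M.~Dwass. The total progeny in a branching process and a related random walk. \emph{Journal of Applied Probability}, 6, 1969.

\bibitem[GFWS26]{GFWS26}
P.~Gawade, K.~Fischer, G.~Wolf, and E.~Szczurek. A closed form depth-width law for neural collapse in deep linear networks. arXiv:2610.21820, 2026.

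\bibitem[GH20]{GH20}
A.~Guionnet and J.~Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Annals of Probability}, 48, 2020.

\bibitem[GOE26]{GOE26}
GOE edge universality for products of real Ginibre matrices. arXiv:2612.38259, 2026.

\bibitem[GS22]{GS22}
V.~Gorin and Y.~Sun. Gaussian fluctuations for products of random matrices. \emph{American Journal of Mathematics}, 144, 2022.

\bibitem[HJ26]{HJ26}
B.~Hanin and T.~Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

\bibitem[HZ23]{HZ23}
B.~Hanin and A.~Zlokapa. Bayesian interpolation with deep linear networks. \emph{Proceedings of the National Academy of Sciences}, 120(23):e2301345120, 2023. arXiv:2212.14457.

\bibitem[HZ24]{HZ24}
B.~Hanin and A.~Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv:2405.16630, 2024.

\bibitem[LDNR26]{LDNR26}
M.~Li, J.~de Dios Pont, M.~Nica, and D.~M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831, 2026.

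\bibitem[LS21]{LS21}
Q.~Li and H.~Sompolinsky. Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization. \emph{Physical Review X}, 11:031059, 2021.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[LWW23]{LWW23}
D.-Z. Liu, D.~Wang, and Y.~Wang. Lyapunov exponent, universality and phase transition for products of random matrices. \emph{Communications in Mathematical Physics}, 399, 2023.

\bibitem[M\"ul02]{Mul02}
R.~R. M\"uller. On the asymptotic eigenvalue distribution of concatenated vector-valued fading channels. \emph{IEEE Transactions on Information Theory}, 48, 2002.

\bibitem[OMH13]{OMH13}
A.~Onatski, M.~J. Moreira, and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics}, 41, 2013.

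\bibitem[Pau07]{Pau07}
D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17, 2007.

\bibitem[PBDLA26]{PBDLA26}
C.~Park, D.~Bocchi, F.~D'Amico, B.~Lucini, and G.~Aarts. Spectral phase transitions and trainability in neural network learning dynamics. arXiv:2606.28486, 2026.

\bibitem[Sch05]{Sch05}
O.~Schramm. Compositions of random transpositions. \emph{Israel Journal of Mathematics}, 147, 2005.

\bibitem[ZCRP21]{ZCRP21}
J.~A. Zavatone-Veth, A.~Canatar, B.~S. Ruben, and C.~Pehlevan. Asymptotics of representation learning in finite Bayesian neural networks. \emph{NeurIPS}, 2021.

\end{thebibliography}
\end{document}
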